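# EXACT CONVERGENCE THRESHOLDS FOR THE KAHYA–CHEN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Argyros's semi-local convergence criterion for the Kahya–Chen method of univariate optimization can be weakened when only its center-Lipschitz condition is kept. Let $h$ be the corresponding Kantorovich parameter, and suppose that the domain contains the Kantorovich ball. Convergence is guaranteed exactly when $h\le 0.4777\ldots$ in the real case, and exactly when $h\le 1/2$ in the complex case. The real constant comes from a global theorem: the method converges from all distinct initial points, for all real functions with $0<m\le F''\le M$, if and only if $M/m\le 8.4735\ldots$. Beyond either real threshold we construct $C^\infty$ functions on which the method enters a cycle of length three.

*Mathematics Subject Classification*: 65H05, 65K05, 90C30.

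*Key words and phrases*: univariate optimization, modified secant method, center-Lipschitz condition, semi-local convergence, periodic orbit.

## 1. Introduction

Let $S$ be $\mathbb R$ or $\mathbb C$, let $D\subseteq S$ be convex, and let $F:D\to S$ be twice differentiable. We consider the equation

$$F'(x)=0. \tag{1.1}$$

Newton's method for (1.1) needs $F''$, and the secant method replaces it by a divided difference of $F'$. Kahya and Chen [8] use the values of $F$ as well:

$$x_{n+1}=x_n-\frac{F'(x_n)}{A_n},\qquad A_n=A(x_{n-1},x_n),\qquad A(y,x)=2\,\frac{F(y)-F(x)-F'(x)(y-x)}{(y-x)^2}. \tag{1.2}$$

This is also the one-dimensional case of a step size rule of Dai, Yuan and Yuan [5]. The iteration stops if $F'(x_n)=0$, and we count this as convergence.

Argyros [1, Theorem 2.2] gave a semi-local analysis of (1.2). With constants $L_0,b,c>0$, its hypotheses include

$$x_{-1},x_0\in D,\quad 0<|x_{-1}-x_0|\le b,\quad F''(x_0)\ne0,\quad A_0\ne0,\quad |A_0^{-1}F'(x_0)|\le c, \tag{1.3}$$

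$$|F''(x_0)^{-1}(F''(x)-F''(x_0))|\le L_0|x-x_0|\quad\text{for }x\in D, \tag{1.4}$$

and, for some $L\ge L_0$,

$$|F''(x_0)^{-1}(F''(x)-F''(y))|\le L|x-y|\quad\text{for }x,y\in D. \tag{1.5}$$

Put

$$\eta=c\,(1+L_0b/3),\qquad h=L_0\eta .$$

The criterion of [1] requires $b+c/(1-q)\le 3q/(9L+5L_0q)$ for some $q\in[0,1)$. Hence it forces $Lc\le1/12$, $Lb\le 1/3$ and $h<0.093$.

Center-Lipschitz conditions have been studied extensively for related methods in Banach spaces. Argyros and Hilout [2] combine them with a full Lipschitz condition for the secant method. For Newton's method, a center condition alone is used by Gutiérrez and Hernández [7] and by Dubin [6], whose constant is $3-2\sqrt2$. In the negative direction, Burdakov, Dai and Huang [4] found a strongly convex function on which the secant method has a cycle of length four. We know of no earlier sharp semi-local or global criterion for (1.2).

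To state our results, define

$$K(\delta)=\frac{(1+\delta)(1+\delta+\delta^2)^2}{\delta(1-\delta)(1+2\delta)},\qquad k=\min_{0<\delta<1}K(\delta),$$

$$\kappa_*=1+k=8.4735\ldots,\qquad h_*=\frac12-\frac{2}{(\kappa_*+1)^2}=0.4777\ldots.$$

We show first that $\kappa_*$ is the largest ratio $M/m$ for which (1.2) converges globally on every real function with $0<m\le F''\le M$. We then assume (1.3), (1.4) and

$$\bar U(x_0,2\eta)\subseteq D, \tag{1.6}$$

where $\bar U(x,r)$ denotes a closed ball. Under these assumptions, the best possible convergence criterion is $h\le h_*$ for $S=\mathbb R$ and $h\le1/2$ for $S=\mathbb C$.

Thus (1.5) can be discarded and the range of $h$ enlarged more than fivefold. No further enlargement independent of $L$ is possible, even for smooth functions on all of $S$. On the real line, the method can fail before a solution ceases to exist.

Section 2 contains the theorems and the constructions that prove them sharp. Section 3 gives three explicit examples.

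## 2. Convergence analysis

We treat global convergence first and semi-local convergence afterwards.

The function $\log K$ is strictly convex on $(0,1)$. Its derivative is negative at $0.305$ and lies in $(0,0.002)$ at $0.306$, and $K(0.306)=7.473558\ldots$. So $K$ has a unique minimizer $\delta_*$, and

$$0.305<\delta_*<0.306,\qquad 7.4735<k<7.4736.$$

Write $f=F'$. Whenever $f'$ is bounded on the segment from $y$ to $x\neq y$, we have

$$A(y,x)=\int_0^1 2t\,f'(y+t(x-y))\,dt,\qquad \sigma(y,x):=\frac{f(x)-f(y)}{x-y}=\int_0^1 f'(y+t(x-y))\,dt. \tag{2.1}$$

The iteration is unchanged if $f$ is multiplied by a nonzero constant. The substitution $f(x)\mapsto f(\alpha+\lambda x)/\lambda$, $\lambda\ne0$, carries orbits to orbits and preserves the range of $f'$.

In the next two lemmas we assume that

$$f:\mathbb R\to\mathbb R\ \text{ is differentiable and }\ 1\le f'\le \kappa_*. \tag{2.2}$$

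The first inequality below is the scalar form of the interpolation inequality for smooth strongly convex functions; see [10].

**LEMMA 2.1.** *Assume (2.2). For $y\ne x$, the numbers $A=A(y,x)$ and $\sigma=\sigma(y,x)$ satisfy*

$$(\sigma-1)^2\le k(A-1),\qquad \sigma-A\le k/4,\qquad \sigma-1<1.37A .$$

*The first inequality is strict if $\sigma\neq A$.*

*Proof.* Write $f'(y+t(x-y))=1+k\rho(t)$, with $0\le\rho\le1$, and let $p=\int_0^1\rho$. Then $\sigma=1+kp$ and

$$\frac{A-1}{k}-p^2=\int_0^1 2(t-p)\big(\rho(t)-\mathbf 1_{[0,p]}(t)\big)\,dt\ge0 .$$

Equality forces $\rho=\mathbf 1_{[0,p]}$ almost everywhere. Since $f$ has no corner, this gives $p\in\{0,1\}$ and $\sigma=A$. Finally, $\sigma-A\le k(p-p^2)\le k/4$ and $\sigma-1\le\sqrt{k(A-1)}\le\frac12\sqrt k\,A<1.37A$. ∎

The residuals $|f(x_n)|$ need not decrease at each step. The next lemma shows that a decrease always occurs within four steps.

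**LEMMA 2.2.** *Assume (2.2), $x_{-1}\ne x_0$ and $f(x_0)\ne0$. Then $|f(x_j)|<|f(x_0)|$ for some $j\in\{1,2,3,4\}$. For the least such $j$, the numbers $f(x_0),\dots,f(x_{j-1})$ alternate in sign.*

*Proof.* After an affine substitution, $x_0=1$ and $x_1=0$. Then $a:=f(1)=A_0\ge1$. Since $f$ is increasing, either $|f(x_1)|<a$ and we are done, or $f(0)\le-a$. Assume the latter and put $w=x_2>0$. Thus

$$f(0)=-wA_1,\qquad A_1=\int_0^1 2(1-t)f'(t)\,dt .$$

*Step 1: $f(x_2)>-a$.* Suppose that $f(w)\le-a$. Then $w<1$ and $\int_w^1f'\ge2$, so $w\le1-2/\kappa_*<0.764$. Moreover,

$$0\le -f(w)-\frac12\int_w^1 f'=\int_0^w\big(2w(1-t)-1\big)f'(t)\,dt+\int_w^1\Big(2w(1-t)-\frac12\Big)f'(t)\,dt. \tag{2.3}$$

Write $f'=1+\chi$, so that $0\le\chi\le k$ and $\int_w^1\chi\ge1+w$. The constant $1$ contributes $-(1-w)/2$ to the right side of (2.3). The second kernel is nonpositive. If $w\le1/2$, so is the first, which contradicts (2.3).

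Now let $w>1/2$. The contribution of $\chi$ to the first integral is at most $k(2w-1)^2/(4w)$. The second kernel is nonpositive and decreasing. Hence the contribution of $\chi$ to the second integral is largest when $\chi$ equals $k$ on $[w,w+(1+w)/k]$ and vanishes on the rest of $[w,1]$. This largest value is

$$2w(1-w^2)-\frac{w(1+w)^2}{k}-\frac{1+w}2 .$$

Both bounds increase with $k$. With $\bar k=7.474$, inequality (2.3) therefore gives

$$1\le P(w):=\bar k\,\frac{(2w-1)^2}{4w}+2w(1-w^2)-\frac{w(1+w)^2}{\bar k}.$$

On $[1/2,2/3]$, estimating the three terms separately gives $P<0.32+0.77-0.15<1$. The derivative

$$P'(w)=\bar k\Big(1-\frac1{4w^2}\Big)+2-6w^2-\frac{(1+w)(1+3w)}{\bar k}$$

is concave and exceeds $1.9$ at $2/3$ and at $0.764$. So on $[2/3,0.764]$ we have

$$P\le P(0.764)<0.68182+0.63612-0.31808<1 .$$

This contradiction completes Step 1.

We are done if $f(w)<a$. Assume therefore that $w=1+\delta$ with $\delta\ge0$. Since $\sigma(1,0)=a+wA_1\ge 1+wA_1$, Lemma 2.1 gives

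$$\delta<0.37,\qquad w^2A_1^2<k(A_1-1). \tag{2.4}$$

Put $z=x_3=1-l$, so that $\delta+l=f(w)/A_2>0$. By (2.1),

$$f(w)=a+\int_1^wf'(t)\,dt,\qquad w^2A_2=2a+(1+2\delta)A_1+\int_1^w2tf'(t)\,dt .$$

Eliminating $A_2$, we obtain

$$(1+2\delta)A_1=aX+\int_0^\delta(X-2s)f'(1+s)\,ds,\qquad X:=\frac{w^2}{\delta+l}-2=\frac{1+\delta^2-2l}{\delta+l}. \tag{2.5}$$

In particular $X>0$.

*Step 2: $f(x_3)<a$.* Otherwise $l\le0$, so $\delta>0$ and $X\ge(1+\delta^2)/\delta>2\delta$. Using $a\ge1$ and $f'\ge1$ in (2.5), we get

$$A_1\ge B(\delta):=\frac{1+\delta+\delta^2}{\delta(1+2\delta)} .$$

Here $B(\delta)>2$ because $\delta<0.37$, and the function $t^2/(t-1)$ increases for $t\ge2$. Thus (2.4) yields

$$k>\frac{(1+\delta)^2B(\delta)^2}{B(\delta)-1}=K(\delta), \tag{2.6}$$

contrary to the definition of $k$.

It remains to assume that $f(z)\le-a$ and prove that $|f(x_4)|<a$.

*Step 3: $l<11a/30$.* Suppose that $l\ge 11a/30$. The function $l(1+\delta^2-2l)$ decreases for $l\ge11/30$, so

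$$X\le aX\le\frac{30}{11}\,lX\le X_0:=\frac{8+30\delta^2}{11+30\delta}.$$

Since $A_1\ge1$, identity (2.5) gives

$$1+2\delta\le X_0+8.5\int_0^\delta\max\{X_0-2s,0\}\,ds. \tag{2.7}$$

If $\delta\le0.15$, the right side is at most $X_0(1+8.5\delta)$. This is less than $1+2\delta$, because that inequality is equivalent to $16\delta-30\delta^2+255\delta^3<3$.

If $0.15\le\delta\le0.37$, then $X_0\le0.56$. The right side of (2.7) is then at most $X_0+8.5X_0^2/4<1.3\le1+2\delta$. Both cases contradict (2.7).

*Step 4: $|f(x_4)|<a$.* Put $N=-f(z)$, so that $x_4=z+N/A_3$, and put $\sigma=\sigma(1,z)=(N+a)/l$. By (2.1) and Lemma 2.1,

$$(l+\delta)^2A_3=l^2A(1,z)+2l\delta\sigma+\int_1^w2(w-t)f'(t)\,dt\ \ge\ (l+\delta)^2\sigma-k\Big(\frac{l^2}4+\delta^2\Big).$$

We also have

$$\frac{l(l^2/4+\delta^2)}{(l+\delta)^2}\le\frac5{16}\max\{l,\delta\}.$$

For $\delta\le l$ this is the inequality $11\delta^2\le l^2+10l\delta$. For $l\le\delta$ it follows from $l^2/4+\delta^2\le5\delta^2/4$ and $4l\delta\le(l+\delta)^2$. As $\max\{l,\delta\}<0.37a$, we conclude that

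$$lA_3\ge N+a-\tfrac5{16}\cdot0.37\,ka>N .$$

Hence $x_4<1$ and $f(x_4)<a$.

Finally, let $y\in[z,1)$ satisfy $f(y)=-a$. Then $1-y\ge2a/\kappa_*>0.236a$, and Step 3 gives $y-z<0.131a<a/k$. Therefore

$$N\ge a+(y-z)>\kappa_*(y-z).$$

It follows that $x_4\ge z+N/\kappa_*>y$, and so $f(x_4)>-a$. ∎

Starting at any index $n_0\ge0$, repeated use of Lemma 2.2 gives indices $n_0<n_1<\cdots$, with gaps at most four, along which $|f|$ strictly decreases. If $n_i<n<n_{i+1}$, then $|f(x_n)|\ge|f(x_{n_i})|$ and $f(x_{n-1})f(x_n)<0$. Consequently,

$$f(x_{n-1})f(x_n)>0\quad\Longrightarrow\quad |f(x_n)|<|f(x_j)|\ \text{ for all }0\le j<n. \tag{2.8}$$

The counterexample in the next theorem is a smoothed piecewise quadratic function. This kind of construction was used for the heavy ball method in [9]; compare also [4].

**THEOREM 2.3.** *Let $0<m\le M$.*

(a) *Suppose that $M/m\le\kappa_*$ and that $F:\mathbb R\to\mathbb R$ is twice differentiable with $m\le F''\le M$. Then (1.2) converges to the minimizer of $F$ from any distinct $x_{-1},x_0$.*

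(b) *If $M/m>\kappa_*$, there is $F\in C^\infty(\mathbb R)$ with $m\le F''\le M$ for which (1.2) has an orbit of period three.*

*Proof.* We may take $m=1$.

(a) Suppose that the iteration does not stop. Take the indices $n_i$ above with $n_0=0$, and let $\varepsilon=\lim_i|f(x_{n_i})|$. We have

$$|f(x_{n+1})|=\Big|1-\frac{\sigma(x_n,x_{n+1})}{A_n}\Big|\,|f(x_n)|\le k|f(x_n)| .$$

Since the gaps are at most four, $\{x_n\}$ is bounded, and it converges to the zero of $f$ if $\varepsilon=0$.

If $\varepsilon>0$, then $|f(x_n)|\ge\varepsilon$ and $|x_{n+1}-x_n|\ge\varepsilon/\kappa_*$ for all $n\ge0$. Let $(y_{-1},\dots,y_4)$ be a limit point of the vectors $(x_{n_i-1},\dots,x_{n_i+4})$. Its consecutive entries are distinct, so by continuity it is part of an orbit of (1.2). But $|f(y_j)|\ge\varepsilon=|f(y_0)|$ for $1\le j\le4$, contrary to Lemma 2.2.

(b) Put $\delta=\delta_*$, $w=1+\delta$, $B=B(\delta)$ and $p=(B-1)/(wB)\in(0,1)$. The identity in (2.6) and $K(\delta)=k$ give

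$$kp=wB,\qquad kp^2=B-1 .$$

Since $M-1>k$, there is $\beta\in C^\infty(\mathbb R)$, supported in $[1-p,1]$ and symmetric about $1-p/2$, with $0\le\beta\le M-1$ and $\int\beta=kp$. Let $F'=g$, where

$$g(x)=x-\int_x^\infty\beta(t)\,dt. \tag{2.9}$$

Then $1\le g'\le M$, $g(0)=-wB$, and $g(x)=x$ for $x\ge1$. From (2.1),

$$A(w,1)=1,\qquad A(1,0)=1+kp^2=B,\qquad A(0,w)=1+\frac{2kp-kp^2}{w^2}=\frac w\delta .$$

The last equality uses $2kp-kp^2=(1+2\delta)B+1=w^2/\delta$. Starting from $w,1$, the method therefore generates $w,1,0,w,1,0,\dots$. ∎

We turn to semi-local convergence, beginning with a normalization. Assume (1.3), (1.4), (1.6) and $h\le H$, where $H$ will be $h_*$ or $1/2$. We may suppose that $F'(x_0)\ne0$. Choose $\lambda\in S$ with $|\lambda|=\eta/H$ and replace $F'$ by

$$f(x)=\frac{F'(x_0+\lambda x)}{\lambda F''(x_0)} .$$

In the new coordinates $x_0=0$, $0<|x_1|\le c/|\lambda|$ and $f(0)=-A_0x_1$. By (2.1), $|A_0-1|\le L_0b/3$. Hence

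$$|f'(x)-1|\le|x|\ \text{ for }|x|\le2H,\qquad |x_1|+|x_1+f(0)|\le H. \tag{2.10}$$

Integrating the first inequality and using the second, we get

$$|f(x_1)|\le\varphi(|x_1|),\qquad\text{where }\ \varphi(t)=H-t+t^2/2. \tag{2.11}$$

The point $x_{-1}$ plays no further role.

**THEOREM 2.4.** *Let $S=\mathbb R$ and $L_0,b,c>0$.*

(a) *If $h\le h_*$ and (1.3), (1.4), (1.6) hold, then the iterates $x_n$, $n\ge0$, are well defined, remain in $\bar U(x_0,2\eta)$ and converge to a solution of (1.1).*

(b) *If $h>h_*$, there are $F\in C^\infty(\mathbb R)$ and initial points satisfying (1.3)–(1.6), with $D=\mathbb R$ and some finite $L$, for which the iterates are eventually periodic with period three. The function $F$ can be chosen strongly convex, so that (1.1) has exactly one solution.*

*Proof.* Put $T=k/(k+2)=0.7888\ldots$. Then

$$\frac{1+T}{1-T}=\kappa_*,\qquad T-\frac{T^2}2=h_*,\qquad T<2h_* .$$

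(a) Normalize with $H=h_*$, choosing the sign of $\lambda$ so that $f(0)<0$. Outside $[-T,T]$, replace $f$ by its tangent lines at $\pm T$. On all of $\mathbb R$ we then have $|f'(x)-1|\le\min\{|x|,T\}$.

By Theorem 2.3(a), the iteration for the modified function, started from $x_0,x_1$, converges to its zero. It suffices to show that this orbit stays in

$$J=[-T/3,\,T],$$

where $f$ was not modified. We first collect four estimates.

(i) *The first two steps.* We have $x_0,x_1\in J$. Indeed, $|x_1|\le H$, and if $x_1<0$, then (2.10) and $f(0)<0$ give $|x_1|\le H/2<T/3$.

Put $\xi=|x_1|$ and $s=|x_2-x_1|$. We have $A_1\ge1-2\xi/3$ and

$$\Big(\frac12-\frac{2\xi}3\Big)\Big(1-\frac{2\xi}3\Big)-\varphi(\xi)=\frac12-H-\frac{\xi^2}{18}>0 .$$

Thus (2.11) gives $s\le\frac12-\frac23\xi$. Consequently,

$$|f(x_2)|=s\,|\sigma(x_1,x_2)-A_1|\le s\Big(\frac{5\xi}3+\frac s2\Big)\le\Big(\frac12-\frac{2\xi}3\Big)\Big(\frac14+\frac{4\xi}3\Big)\le\frac{25}{128}<\frac15 .$$

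(ii) *For distinct $y,x\in J$ we have $A(y,x)\ge1-(T+x)/2$.* By (2.1), it is enough to show that

$$\int_0^12t\,|y+t(x-y)|\,dt\le\frac{T+x}2 .$$

The left side is convex in $(y,x)$, so only the corners of $J^2$ need checking. For $x=T$ the claim is clear. For $x=-T/3$ the integral equals $T/3$ when $y=-T/3$, and $19T/72$ when $y=T$.

(iii) *For $x\in J$ we have $-f(x)\le\varphi(x)=(T-x)\big(1-(T+x)/2\big)$.* This follows by integration, since $-f(0)\le H$.

(iv) *If $y,x\in J$ are distinct and $0<f(x)\le1/5$, then $x-f(x)/A(y,x)\ge-T/3$.* Here $x>0$ and $A(y,x)\ge1-(2x+T)/3$. So it is enough to prove that

$$f(x)\le R(x):=\Big(x+\frac T3\Big)\Big(1-\frac{2x+T}3\Big).$$

The function $R$ is concave, with $R(0)>0.19$, $R(0.1)>0.2$ and $R(T)>0.2$. This settles $x\ge0.1$. For $x\le0.1$, use $f(x)\le x+x^2/2<0.19$.

Now suppose that $n\ge1$ and $x_0,\dots,x_n\in J$. If $f(x_n)<0$, then (ii) and (iii) give $x_n<x_{n+1}\le T$. If $f(x_n)>0$, then $x_n>0$ and $x_{n+1}<x_n$, and we must show that $x_{n+1}\ge-T/3$. There are three cases.

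*Case $n=1$.* If $x_1\le0.15$, then $f(x_1)<1/5$ and (iv) applies. Otherwise (i) gives $x_2\ge\frac53x_1-\frac12>-\frac14>-T/3$.

*Case $n\ge2$ and $f(x_{n-1})>0$.* By (2.8) and (i), $f(x_n)\le|f(x_2)|<1/5$. Again (iv) applies.

*Case $n\ge2$ and $f(x_{n-1})<0$.* With $\sigma=\sigma(x_{n-1},x_n)$, we have $x_{n-1}<x_n$ and

$$x_{n+1}=x_n-\theta(x_n-x_{n-1}),\qquad\theta=\frac{\sigma-A_{n-1}}{A_n}.$$

If $\theta\le1$, then $x_{n+1}\ge x_{n-1}$. Suppose that $\theta>1$. Lemma 2.1, applied to $f/(1-T)$, gives $\theta<1.37$ and $A_{n-1}<\sigma-A_n\le T/2$. By (ii), $x_{n-1}>2-2T>0.42$. Hence $x_{n+1}>0.42-0.37\,T>0$.

This completes the induction and proves (a).

(b) We steer the iterates into a region where $F$ is quadratic, and insert a copy of the cycle of Theorem 2.3(b) there.

By scaling, assume that $L_0=1$. Decreasing $c$ if necessary, assume that $h_*<h\le0.48$. Choose $m$ with

$$\tfrac15\le\sqrt{1-2h}<m<1-T .$$

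Let $\psi$ be the convolution of $\max\{1-x,m\}$ with an even, nonnegative $C^\infty$ mollifier of small support. Then $\psi$ is convex and nonincreasing, $\psi(x)\ge\max\{1-x,m\}$, and $\psi(x)=1-x$ for $x\le1/2$. In particular $|\psi(x)-1|\le|x|$ for all $x$.

Let $\tau\ge1-m$ be the least point at which $\psi=m$, and put

$$f_0(x)=-h+\int_0^x\psi(t)\,dt .$$

As the support of the mollifier shrinks, $f_0(\tau)$ tends to $(1-m^2)/2-h<0$. So we may assume that the zero $u$ of $f_0$ satisfies $u>\tau$. Then $f_0(x)=m(x-u)$ for $x\ge\tau$.

Apply (1.2) to $f_0$ with $x_{-1}=-b$ and $x_0=0$. Then $A_0=1+b/3$ and $x_1=c<\tau$. Suppose that $x_{n-1}<x_n<u$ and $x_{n-1}<\tau$. Since $\psi$ is nonincreasing and is not constant on $[x_{n-1},u]$, we have $A_n>\sigma(x_n,u)$. Thus $x_n<x_{n+1}<u$.

For $n\ge1$, a step taken from $x_n<\tau$ has length at least $|f_0(\tau)|$, because $A_n\le1$. Hence there is $N\ge3$ with

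$$0<x_{N-2}<\tau\le x_{N-1}<x_N<u .$$

It follows that $A_N=m$ and $x_{N+1}=u$. Convexity of $\psi$ gives

$$A_{N-1}\le\frac{\psi(x_{N-2})+2m}3\le\frac{1+2m}3<\frac{7m}3 .$$

Put $\mu=u-x_N$. Since $m(u-x_{N-1})=A_{N-1}(x_N-x_{N-1})$, we get $\mu<\frac43(x_N-x_{N-1})$. Therefore

$$x_N-\delta_*\mu>x_{N-1}\ge\tau. \tag{2.12}$$

Take $g$ from (2.9) with $M=(2-m)/m$, which exceeds $\kappa_*$ because $m<1-T$. Define $F$, up to a constant, by

$$F'(x)=\begin{cases}f_0(x),&x\le x_N,\\[2pt] -m\mu\,g\big((u-x)/\mu\big),&x\ge\tau.\end{cases}$$

The two formulas agree on $[\tau,x_N]$. Thus $F\in C^\infty(\mathbb R)$, $F''\ge m$, and $F'''$ is bounded. For $x\ge\tau$ we have $m\le F''(x)\le2-m$, so $|F''(x)-1|\le1-m\le x$. Conditions (1.3)–(1.6) therefore hold.

The iterates up to $x_{N+1}=u$ are the same as for $f_0$. The coordinate $(u-x)/\mu$ sends $x_N$, $u$ and $x_N-\delta_*\mu$ to $1$, $0$ and $1+\delta_*$. By (2.12), all three points lie where the second formula applies. From $x_N$ on, the iterates therefore follow the cycle of Theorem 2.3(b). ∎

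In the complex case, the Schwarz–Pick lemma restricts the oscillation of $F''$. We use it in the spirit of Bohr's inequality [3], inside a Kantorovich-type induction.

**THEOREM 2.5.** *Let $S=\mathbb C$ and $L_0,b,c>0$.*

(a) *If $h\le1/2$ and (1.3), (1.4), (1.6) hold, then the iterates $x_n$, $n\ge0$, are well defined, remain in $\bar U(x_0,2\eta)$ and converge to a solution of (1.1).*

(b) *If $h>1/2$, there are a cubic polynomial and initial points satisfying (1.3)–(1.6), with $D=\mathbb C$ and $L=L_0$, for which (1.2) does not converge to a solution.*

*Proof.* (a) Normalize with $H=1/2$. In the open unit disc, write

$$G(z):=1-f'(z)=z\,\omega(z),\qquad \Delta(z)=1-|\omega(z)|,$$

where $\omega$ is holomorphic and $|\omega|\le1$.

Let $0\le u\le v<1$, $|z|\le u$ and $|z'-z|\le v-u$. We claim that

$$|G(z')-G(z)|\le v-u+\frac{2u(v-u)}{(1+u)(1-v)}\,\Delta(z), \tag{2.13}$$

and that, if also $v-u\le1-v$, then

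$$|G(z)|+|G(z')-G(z)|\le v-\Big(v-\frac{4u(v-u)}{(1+v)(1-u)}\Big)\Delta(z'). \tag{2.14}$$

Both are clear if $\omega$ is a unimodular constant. Otherwise $\Delta>0$, and the Schwarz–Pick lemma states that

$$\frac{|\omega(z')-\omega(z)|^2}{(1-|\omega(z)|^2)(1-|\omega(z')|^2)}\le\frac{|z'-z|^2}{(1-|z|^2)(1-|z'|^2)} .$$

Put $Q=\frac{(1+v)(1-u)}{(1-v)(1+u)}$ and $\gamma=Q^{1/2}-Q^{-1/2}$. Then

$$|\Delta(z')-\Delta(z)|\le|\omega(z')-\omega(z)|\le\gamma\sqrt{\Delta(z)\Delta(z')} .$$

So $r=\sqrt{\Delta(z)/\Delta(z')}$ lies in $[Q^{-1/2},Q^{1/2}]$, and

$$|\omega(z')-\omega(z)|\le(Q-1)\Delta(z).$$

If $v-u\le1-v$, then $v-u\le 1/2$ and $Q\le\frac32\cdot2=3$. In that case $r^2-\gamma r$ increases for $r\ge Q^{-1/2}$, and

$$\Delta(z)-|\omega(z')-\omega(z)|\ge(r^2-\gamma r)\Delta(z')\ge(2/Q-1)\Delta(z') .$$

The last two estimates, with $G(z')-G(z)=(z'-z)\omega(z')+z(\omega(z')-\omega(z))$, prove (2.13) and (2.14).

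Put $s_n=|x_{n+1}-x_n|$, $\tau_n=s_0+\dots+s_{n-1}$ and $\zeta_n=1-\tau_n$. We show by induction that, until the iteration stops,

$$0<s_{n-1}\le\zeta_n,\qquad|f(x_n)|\le\zeta_n^2/2\qquad(n\ge1). \tag{2.15}$$

For $n=1$ this follows from (2.10) and (2.11). Assume (2.15) and $f(x_n)\neq0$. Abbreviate $\tau=\tau_n$, $\zeta=\zeta_n$, $e=s_{n-1}/3$ and $G_-=1-A_n$. By (2.1), $|G_-|\le\tau-e$. Thus $|A_n|\ge\zeta+e$, the point $x_{n+1}$ is defined, and

$$s:=s_n\le\frac{\zeta^2}{2(\zeta+e)}\le\frac\zeta2 .$$

Put $G_+=1-\sigma(x_n,x_{n+1})$. Average (2.13) along $[x_n,x_{n+1}]$, with $z=x_n$, $u=\tau$ and $v=\tau+ts$. Since $1-v\ge\zeta/2$, this gives

$$|G_+-G(x_n)|\le\frac s2+\frac{\tau\zeta}{(1+\tau)(\zeta+e)}\,\Delta(x_n).$$

Next average (2.14) along $[x_{n-1},x_n]$ with weight $2t$, taking $z'=x_n$, $v=\tau$ and $u=\tau-(1-t)s_{n-1}$. The mean of $u$ is $\tau-e$, and $u(\tau-u)/(1-u)=u+\zeta-\zeta/(1-u)$ is concave in $u$. Jensen's inequality gives

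$$|G_-|+|G(x_n)-G_-|\le\tau-\Big(\tau-\frac{4(\tau-e)e}{(1+\tau)(\zeta+e)}\Big)\Delta(x_n).$$

Adding the two bounds yields

$$|G_-|+|G_+-G_-|\le\tau+s/2, \tag{2.16}$$

provided that $E:=\tau^2\zeta-\tau(3-\tau)e+4e^2\ge0$.

For $\tau\le3/5$, the discriminant $\tau^2(\tau^2+10\tau-7)$ of this quadratic in $e$ is negative. For $\tau>3/5$, the quadratic decreases on $0\le e\le\zeta/3$, and its value at $\zeta/3$ is $\zeta(12\tau^2-13\tau+4)/9>0$. So (2.16) holds.

Now $|f(x_n)|\ge(1-|G_-|)s$ and $|f(x_{n+1})|=|G_+-G_-|\,s$. Hence

$$|f(x_{n+1})|\le|f(x_n)|-\zeta s+s^2/2\le(\zeta-s)^2/2,$$

which completes the induction. It follows that $\sum s_n\le1$, so the iterates converge in the closed unit disc. The limit is a zero of $f$, because $|f(x_n)|\le2s_n$.

(b) Take $F'(x)=-\eta+x-L_0x^2/2$, $x_{-1}=-b$ and $x_0=0$. Then $x_1=c$, and the hypotheses hold. The iterates are real as long as they are defined, whereas $F'$ has no real zero. ∎

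**REMARK 2.6.** (a) If $S=\mathbb R$ and (1.5) holds with $L=L_0$, then (2.16) follows directly from $|G_-|\le\tau-e$ and $|G_+-G_-|\le e+s/2$. The exact criterion is then $h\le1/2$. For a prescribed finite ratio $L/L_0>1$ we do not determine the real threshold. It lies in $[h_*,1/2]$ by Theorem 2.4(a) and the cubic above. Thus (1.5) can enlarge the admissible range of $h$ by less than five percent.

(b) We have not minimized the radius in (1.6), which may be larger or smaller than the radius used in [1]. Our counterexamples are defined on all of $S$, so assuming a larger ball does not improve either threshold.

## 3. Numerical examples

We give a nearly extremal cycle with rational data and two applications of the positive results.

**EXAMPLE 3.1.** Take $\delta=1/3$ instead of $\delta_*$ in the construction of Theorem 2.3(b), with $K(1/3)=338/45$ in place of $k$. Before smoothing,

$$F'(x)=\begin{cases}x-\frac{52}{15},&x\le\frac7{13},\\[2pt] 1+\frac{383}{45}(x-1),&\frac7{13}\le x\le1,\\[2pt] x,&x\ge1.\end{cases}$$

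The iteration runs as follows.

| $x_{n-1}$ | $x_n$ | $F'(x_n)$ | $A_n$ | $x_{n+1}$ |
|---|---|---|---|---|
| $4/3$ | $1$ | $1$ | $1$ | $0$ |
| $1$ | $0$ | $-52/15$ | $13/5$ | $4/3$ |
| $0$ | $4/3$ | $4/3$ | $4$ | $1$ |

The ratio of the slopes is $383/45=8.511\ldots$, within half a percent of $\kappa_*$.

**EXAMPLE 3.2.** The $C^2$ function in [4, formula (2.2)], on which the secant method cycles, satisfies $1/2\le F''\le(3\sqrt5+8)/4$. Here $M/m=7.354\ldots<\kappa_*$. By Theorem 2.3, method (1.2) converges on this function from every pair of distinct initial points. The use of function values therefore strictly enlarges the range of condition numbers for which convergence is guaranteed.

**EXAMPLE 3.3.** Let $D=\mathbb R$ and

$$F'(x)=-0.45+x+\int_0^x t\sin(1/t)\,dt .$$

Take $x_0=0$ and $0<|x_{-1}|\le b=0.05$. Condition (1.4) holds with $L_0=1$. Condition (1.5) fails on every neighborhood of $0$, so [1, Theorem 2.2] does not apply. Since $A_0\ge59/60$, we may take $c=0.45\cdot60/59$. Then

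$$h=0.45\cdot\frac{61}{59}=0.4652\ldots<h_*,$$

and Theorem 2.4 shows that the method converges to a solution of (1.1).
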